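# Exact Cost-Based Filtering for Shorter Path Constraints with Small Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized arc-consistency (GAC) for the shorter path constraint is NP-hard, and Sellmann's filtering algorithms for graphs with cycles enforce only relaxed consistency. We show that GAC itself can be enforced in near-linear time when the gap Δ between the cost bound and the shortest-path distance is small and, for our undirected algorithms, the required edges form few pieces. Costs are positive, polynomially bounded integers. On undirected graphs with m edges, if the required edges leave k connections to be made, a Monte Carlo algorithm filters all variables in time Õ(k²(m + 2^k)Δ). On directed and undirected graphs with n nodes, smallest cost μ and any set of required edges, a deterministic algorithm takes time 2^{O(⌈Δ/μ⌉)}m + O(n log n).

**Keywords:** constrained shortest paths, optimization constraints, generalized arc-consistency, parameterized algorithms

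## 1 Introduction

Routing and scheduling models often ask for a simple path that is cheaper than an incumbent solution and obeys further constraints. During a tree search, some edges become forbidden and others become required. A filtering algorithm should then find the edges that no remaining path can use and those that every remaining path must use.

Sellmann [17] formalized this task as the shorter path constraint. Since GAC is NP-hard except on special classes such as acyclic graphs, he introduced two relaxations, L₁ and the weaker L₂. He achieves L₁-consistency in time O(m + n log n) on undirected graphs and O(n(m + n log n)) on directed graphs, and L₂-consistency on directed graphs in time O(m + n log n). Both relaxations let a path repeat nodes, and both examine the required edges one at a time. Further propagators for bounded paths appear in [7]. Faster algorithms for replacement paths [2, 10, 14] speed up the directed L₁ computation, but leave its filtering power unchanged.

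Exact answers are known in several situations. In an undirected graph without required edges, GAC follows in time O(m log n) from the disjoint paths algorithm of Suurballe and Tarjan [18] and the replacement paths algorithm of Malik, Mittal and Gupta [13]. With required edges, we meet the problem of a shortest cycle through k specified elements. Björklund, Husfeldt and Taslaman [5] solve it by cancellation in characteristic two. Their table is indexed by position, length and subset. For a cost bound B, it takes on the order of 2^k mB operations to answer one question, and filtering asks two questions per edge.

Wahlström [19] expresses the cancellation by determinants and eliminates the non-terminal nodes. Sato and Yamaguchi [15] treat three specified nodes by fast matrix multiplication. The recent disjoint paths algorithm of Zhao and Xiao [20] gives a deterministic solution for fixed k, with an exponent of 2^{O(k²)}. For directed graphs with unit costs, Bezáková, Curticapean, Dell and Fomin [4] find a path of prescribed length in time exponential only in its excess over the distance.

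We answer all filtering questions together, at a cost governed by the gap. On undirected graphs, the bound B is replaced by the gap, and the term 2^k is added to m instead of multiplying it. Up to log₂ m connections therefore cost only polylogarithmic factors. On directed graphs with positive costs and Δ = O(μ), we reach GAC within the time that [17] needs for L₂-consistency. To our knowledge, these bounds are new.

Several ingredients are borrowed. The cancellation and the determinants come from [5, 19]. Obtaining information on all edges from derivatives goes back to Baur and Strassen [3]; see [6] for graph applications. Akmal, Vassilevska Williams and Wein [1] restrict an algebraic dynamic program to shortest paths, and we extend this restriction to a window of costs. Section 4 combines the locality of short detours [4] with representative families [9], as was done for locally rainbow paths in [8].

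Section 2 fixes the notation. Section 3 treats undirected graphs, and Section 4 treats directed graphs. Section 5 compares the results with [17] and states their limits.

## 2 Definitions and General Observations

Let G = (V, E, c) be a simple graph with n nodes, m edges, source v₁ and sink vₙ ≠ v₁. As in [17], the costs and the bound B are polynomially bounded integers, and the domains are given by sets req(Y) ⊆ pos(Y) ⊆ E of required and possible edges. Costs are positive unless stated otherwise. We work on a RAM with O(log n)-bit words, and Õ hides factors polylogarithmic in n.

**Definition 1.** A *support* is a simple path P from v₁ to vₙ with cost(P) < B and req(Y) ⊆ P ⊆ pos(Y). To *achieve GAC* is to report that no support exists, or else to remove from pos(Y) all edges that lie on no support and to add to req(Y) all edges that lie on every support.

We delete the edges outside pos(Y), and then the nodes that lie on no walk from v₁ to vₙ. If this deletes a required edge, there is no support. Let d(v) be the distance from v₁ to v in the remaining graph. The *gap* is

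$$\Delta = B - d(v_n).$$

We assume Δ ≥ 1, since otherwise there is no support.

The *slack* of a walk from v₁ to v is its cost minus d(v). The *time* of a visit is the cost of the walk up to that visit.

**Lemma 1.** *Consider a walk from v₁ with slack below Δ. Every visit to a node u has its time in [d(u), d(u) + Δ). If w is visited no earlier than u, then d(w) > d(u) − Δ.*

**Proof:** By the triangle inequality, the slack of the prefixes is non-negative and never decreases. This gives the first claim. For the second, d(w) + Δ exceeds the time of the visit to w, which is at least d(u). □

## 3 Shorter Path Constraints on Undirected Graphs

A support can exist only if the required edges form node-disjoint paths, none with v₁ or vₙ in its interior. We call the maximal such paths *segments*. If one segment joins v₁ to vₙ, it is the only candidate, and filtering is trivial.

Otherwise, let s be the far end of the segment at v₁, or s = v₁ if there is none. Define t from vₙ in the same way. The other segments are *inner*. Let their number be k − 1.

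The set T of *terminals* consists of s, t and the ends of the inner segments, so |T| = 2k. Let U be the set of nodes other than v₁ and vₙ that lie on no segment. Let E′ be the set of non-required edges with both ends in T ∪ U. All other non-required edges lie on no support and are removed.

**Definition 2.**

- A *link* is a walk in E′ between two distinct terminals whose interior nodes lie in U.
- A *tour* is a sequence (a₁, b₁), …, (a_k, b_k) of terminal pairs with a₁ = s and b_k = t, such that the pairs {b_i, a_{i+1}} are the ends of the inner segments in some order.
- A *completion* is a set L ⊆ E′ such that L ∪ req(Y) is a simple path from v₁ to vₙ.

Put r = cost(req(Y)). Let Λ be r plus the smallest total cost of k links that join the pairs of a tour. These links may intersect. Define

$$\Delta^* = \max\{1,\ B-\Lambda\}.$$

Since Λ is the cost of a walk from v₁ to vₙ, we have Δ* ≤ Δ.

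Finally, fix one end p_σ of each inner segment σ. Let κ − 1 be the largest number of inner segments whose values d(p_σ) lie in an open interval of length 2Δ. Thus κ ≤ k, and κ can be small even when k is large.

**Theorem 1.** *On undirected graphs with positive, polynomially bounded integer costs, and for any constant γ > 0, GAC can be achieved with probability at least 1 − n^{−γ} in each of the following times:*

*(a) Õ(k²(m + 2^k)Δ\*);*

*(b) Õ(κ2^κ mΔ);*

*(c) Õ(k²(n^ω + 2^k n)), if all costs are 1.*

*Here matrices of order n can be multiplied with O(n^ω) operations in characteristic two. The only possible error is to overlook a support.*

We prove the theorem with the help of three lemmas.

### 3.1 A Generating Function for Completions

We use power series in z whose coefficients are polynomials over GF(2) in variables x_e, for e ∈ E′. Give the edge e the weight w_e = x_e z^{c_e}. The weight of a walk or an edge set is the product of its edge weights. The *order* of a series is its lowest exponent of z, and the zero series has order ∞.

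Let Γ_{ab} = Γ_{ba} be the total weight of all links from a to b. Define

$$F = z^r \sum_{\text{tours}}\ \prod_{i=1}^k \Gamma_{a_i b_i}.$$

Let A be the symmetric matrix with entry w_e at each edge e ∈ E′ and zeros elsewhere. For Z ⊆ U, put D(Z) = det(I + A[Z, Z]). For a completion L, let U_L be the set of nodes of U that L does not visit.

The next lemma is a form of the cancellation in [5, 19].

**Lemma 2.** *Each D(Z) is a polynomial in the squares w_e² with constant term 1, and*

$$D(U)\,F = z^r \sum_{L\ \text{completion}} \Big(\prod_{e\in L} w_e\Big)\, D(U_L). \tag{1}$$

**Proof:** Signs play no role in characteristic two. In the expansion of D(Z), consider the permutations that have a cycle of length at least three. Reversing the cycle that contains the smallest node on any such cycle pairs these permutations without changing their weight. The remaining permutations are matchings, and each contributes the product of w_e² over its edges. This proves the first claim.

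An *orientation* o chooses an entry and an exit among the two ends of every inner segment. Let O consist of s and the exits, and let N consist of t and the entries. Define

$$M_o=\begin{pmatrix} A[O,N] & A[O,U]\\ A[U,N] & I+A[U,U]\end{pmatrix}.$$

Costs are positive, so (I + A[U,U])^{-1} is the power series Σ_j A[U,U]^j. The Schur complement formula gives det M_o = D(U) det Γ[O, N]. We sum this identity over all orientations.

A term of Σ_o det Γ[O, N] is an orientation together with a bijection from O to N. Add an arc from the entry to the exit of each inner segment. The result is a path from s to t and possibly some cycles. If there is a cycle, reverse the one containing the lowest-numbered segment outside the path. This changes the orientation, preserves the weight because Γ is symmetric, and is an involution. These terms cancel, and the remaining terms are the tours. Hence Σ_o det Γ[O, N] = z^{−r}F.

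In the same way, a term of Σ_o det M_o consists of a simple path from s to t, disjoint cycles and fixed nodes of U. The same involution cancels all terms in which some inner segment lies on a cycle. Each remaining term consists of a completion L, which determines o, and a permutation of U_L. Summing over these permutations gives D(U_L). This proves (1). □

### 3.2 Removing and Requiring Edges

For e ∈ E′, put

$$F_e = x_e\,\frac{\partial F}{\partial x_e},\qquad \bar F_e = F+F_e.$$

**Lemma 3.** *The order of F is the smallest value of r + cost(L) over all completions L. The orders of $F_e$ and $\bar F_e$ are the corresponding minima over the completions that contain e and avoid e, respectively. For each of these series that is non-zero, the lowest coefficient is a polynomial of degree less than n.*

**Proof:** The derivative of a square vanishes in characteristic two. By Lemma 2, every D(Z) therefore has derivative zero. Applying x_e ∂/∂x_e to (1) shows that D(U)F_e is the part of the right-hand side with e ∈ L. Consequently, $D(U)\bar F_e$ is the part with e ∉ L.

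Every D(Z) equals 1 plus terms of positive order. So, in each case, the lowest coefficient is the sum of the monomials ∏_{f∈L} x_f over the cheapest completions of the relevant kind. These monomials are distinct and have degree less than n. □

It follows that a support exists iff F has order below B. If one exists, then e must be removed iff F_e has order at least B, and e must be required iff $\bar F_e$ has order at least B.

We next express all the series F_e through a small amount of shared data. For a ∈ T and v ∈ U, let g_a(v) be the total weight of the walks in E′ from a to v whose nodes after the first lie in U. Put g_a(a) = 1 and g_a(b) = 0 for the other terminals b. Then

$$g_a(v)=\sum_{\{u,v\}\in E'} g_a(u)\,w_{uv}\quad (v\in U),\qquad \Gamma_{ab}=\sum_{\{u,b\}\in E'} g_a(u)\,w_{ub}. \tag{2}$$

For distinct terminals a and b, let S_{ab} = S_{ba} be z^r times the sum, over the tours that contain the pair {a, b}, of the product of their other k − 1 factors. Put

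$$\tilde g_a(v)=\sum_{b\ne a}S_{ab}\,g_b(v).$$

**Lemma 4.** *For every edge e = {u, v} ∈ E′,*

$$F_e=w_e\sum_{a\in T} g_a(u)\,\tilde g_a(v). \tag{3}$$

*Given Γ, the series F and all S_{ab} can be computed with O(k²2^k) additions and multiplications of series.*

**Proof:** The operator x_e ∂/∂x_e counts each link once for each of its traversals of e. Cutting the link at that traversal gives

$$x_e\,\partial\Gamma_{ab}/\partial x_e=w_e\big(g_a(u)g_b(v)+g_a(v)g_b(u)\big).$$

A tour contains each pair at most once, so the product rule gives (3).

For the second claim we use dynamic programming over sets J of inner segments. Let α(J, a) be z^r times the total weight of the initial parts of tours that traverse exactly J and leave the last segment at a. Start with α(∅, s) = z^r. Define β(J, b) symmetrically from the other end, without the factor z^r, so that β(∅, t) = 1. Undefined entries are zero.

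Each of the O(k2^k) entries is a sum of O(k) products of an earlier entry with an entry of Γ. Writing $\bar J$ for the complement of J, we have

$$S_{ab}=\sum_J\big(\alpha(J,a)\beta(\bar J,b)+\alpha(J,b)\beta(\bar J,a)\big),\qquad F=\sum_a\alpha(\bar\emptyset,a)\,\Gamma_{at}.$$

This takes O(k²2^k) operations. □

### 3.3 Computing within the Gap

**Proof of Theorem 1:** Choose a field of characteristic two whose size is polynomial in n and at least n^{γ+4}. Substitute independent uniform field elements for the variables x_e. We test whether F, F_e and $\bar F_e$ have a non-zero coefficient below z^B.

A zero coefficient stays zero. By Lemma 3 and the Schwartz–Zippel lemma [16], the lowest coefficient of a non-zero series vanishes with probability at most n^{−γ−3}. There are at most n² tests, so all are correct with probability at least 1 − n^{−γ−1}. It remains to carry them out.

**(a)** With each series we store a lower bound φ on its order, called its *floor*, and the coefficients of z^φ, …, z^{φ+Δ*−1}. The floor of a sum is the minimum of the floors, and the floor of a product is their sum. In both cases, the stored coefficients of the operands determine those of the result. Each operation takes time Õ(Δ*) by fast polynomial multiplication.

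Let d_a(v) be the smallest cost of a walk counted by g_a(v), with d_a(a) = 0. Dijkstra's algorithm computes these values, and we use them as floors. Consider the coefficient of g_a(v) at offset j from its floor. By (2), it is a linear combination of coefficients of neighbors u at the offsets

$$j-\big(d_a(u)+c_{uv}-d_a(v)\big).$$

These offsets are at most j, and negative offsets contribute zero. An offset equals j only if d_a(u) < d_a(v). We can therefore evaluate the coefficients by increasing j, and for equal j by increasing d_a(v). This takes O(mΔ*) field operations per terminal.

We then compute Γ by (2), F and S by Lemma 4, all $\tilde g_a(v)$, and all F_e by (3). This takes O(km + k²n + k²2^k) operations on series.

The floor of Γ_{ab} is the smallest cost of a link from a to b. Hence the floor of F is Λ. The floor of F_e is at least Λ, because d_a(u) + c_{uv} + d_b(v) is at least the floor of Γ_{ab}. Since Λ + Δ* ≥ B, all coefficients needed for the tests are available.

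**(b)** Build a directed graph of states (v, J), where v ∈ T ∪ U and J is the set of inner segments traversed so far. If v is an end of an inner segment σ, call the state an *exit* when σ ∈ J and an *entry* otherwise. The only state of s is (s, ∅), which is an exit. The only state of t has J equal to the set of all inner segments, and it is an entry.

There are two kinds of arcs.

- For e = {u, v} ∈ E′, there is an arc (u, J) → (v, J) of weight w_e, provided that u ∈ U or (u, J) is an exit, and that v ∈ U or (v, J) is an entry.
- From each entry of an inner segment σ, an arc of weight z^{cost(σ)} leads to the other end of σ and adds σ to J.

Include the costs of the segments at v₁ and vₙ as initial and final factors. Then F is the total weight of the walks between the states of s and t. The series F_e is the same sum with one traversal of e marked.

Each such walk describes a walk from v₁ to vₙ in G of the same cost. If that cost is below B, Lemma 1 shows that each of its states (v, J) satisfies

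$$d(p_\sigma)\le d(v)-\Delta\ \Rightarrow\ \sigma\in J,\qquad d(p_\sigma)\ge d(v)+\Delta\ \Rightarrow\ \sigma\notin J.$$

Omitting the other states thus changes no coefficient below z^B. At most 2^κ states remain per node, and there are O(2^κ m) arcs. After sorting the segments by d(p_σ), we describe each set J by its at most κ undetermined bits.

For each state (v, J), compute the total weight of the walks leading to it, with floor d(v). Also compute the total weight of the walks from it to the state of t, with floor d(vₙ) − d(v). Keep Δ coefficients of each. An arc from a state of u to a state of v has positive cost at least d(v) − d(u). So the evaluation order of part (a) applies, with decreasing d(v) for the second family.

Finally, F_e is the sum, over the arcs arising from e, of the forward series of the tail times w_e times the backward series of the head. Its floor is at least d(vₙ), and d(vₙ) + Δ = B. The total time is Õ(κ2^κ mΔ).

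**(c)** We may assume B ≤ n, and we compute all series modulo z^B. Let X = (x_{uv})_{u,v∈U} and ξ_a = (x_{av})_{v∈U}, with zeros at non-edges. The coefficient vector of z^{ℓ+1} in (g_a(v))_{v∈U} is X^ℓ ξ_a.

As in [12], multiplying the first 2^j of these vectors by $X^{2^j}$ produces the next 2^j. Thus all g_a take time Õ(kn^ω). The series Γ, F, S and $\tilde g_a$ then take time Õ(k²(n² + 2^k n)).

Choose one more random field element y, and let ψ(f) be the value at y of f mod z^B. If the truncated series is non-zero, then ψ(f) = 0 with probability at most n^{−γ−3}. The total error therefore stays below n^{−γ}. For series f = Σ f_i z^i and f′ = Σ f′_j z^j,

$$\psi(zff')=\sum_{i=0}^{B-2}\big(f_i\,y^{i+1}\big)\Big(\sum_{j=0}^{B-2-i}f'_j\,y^j\Big).$$

This is the inner product of a vector depending only on f with a vector depending only on f′. Each vector takes O(B) operations to compute. By (3), one product of an n × 2kB matrix with a 2kB × n matrix yields every ψ(F_e), in time Õ(kn^ω). Linearity gives $\psi(\bar F_e)=\psi(F)+\psi(F_e)$. □

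**Corollary 1.** *On undirected graphs with positive, polynomially bounded integer costs and k ≤ log₂ m, GAC can be achieved with high probability in time Õ(mΔ\*).*

Zero costs can be admitted in part (a) at the price of a factor n. Replace c_e by nc_e + 1 and B by nB. This preserves the set of supports and multiplies Δ* by at most n.

## 4 Shorter Path Constraints on Directed Graphs

Reversing cycles is not possible in directed graphs. We use instead that a cheap walk can repeat a node only within a few steps. The resulting algorithm is deterministic and allows any number of required edges.

**Theorem 2.** *Let G be directed or undirected, with polynomially bounded integer costs that are all at least μ > 0. Put h = ⌈Δ/μ⌉. For any domains, GAC can be achieved deterministically in time 2^{O(h)}m + O(n log n).*

We first turn edges into nodes. Subdivide each edge e by a new node, give both halves the cost c_e, and double B. In the undirected case, replace each half by two opposite arcs. A simple path from v₁ to vₙ uses e iff it visits the new node. Let R be the set of new nodes on required edges.

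The gap is now δ = 2Δ. Add a new sink t′, reached from vₙ by an arc of cost 3δ + μ, and raise B by the same amount. A support is now a simple path from v₁ to t′ that contains R and has slack below δ.

From here on, d and Lemma 1 refer to the new graph and the gap δ. Distances from the source and to the sink follow from two shortest-path computations in the original graph. Put H = ⌈δ/μ⌉ ≤ 2h, and define the *level* of a node by λ(v) = ⌊d(v)/δ⌋.

**Lemma 5.** *Every walk from v₁ with slack below δ has the following properties.*

1. *If w is visited no earlier than u, then λ(w) ≥ λ(u) − 1.*
2. *It makes at most 2H visits to each level.*
3. *Two visits to the same node are fewer than H steps apart.*

**Proof:** The first property follows from Lemma 1. By the same lemma, the visits to level i have times in [iδ, (i + 2)δ), and two visits to one node differ in time by less than δ. Each step takes time at least μ. □

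### 4.1 Storing Few Prefixes

We use the representative families theorem of Fomin, Lokshtanov, Panolan and Saurabh [9] for uniform matroids.

**Lemma 6 ([9]).** *Let 𝒜 be a family of sets of size p, each with a cost, and let q be given. With |𝒜|^{O(1)}2^{O(p+q)} operations, one can deterministically find a subfamily 𝒜′ of at most 2^{p+q} sets with the following property. If |Z| ≤ q and X ∈ 𝒜 is disjoint from Z, then some X′ ∈ 𝒜′ is disjoint from Z and costs no more than X.*

The operations are over a prime field large enough for a Vandermonde representation of the matroid, and they take constant time here. We insert sets one at a time and reduce the family after each insertion. This costs 2^{O(p+q)} per set and preserves the property.

A *prefix* is a simple path from v₁ with slack below δ. For a prefix P, define:

- M(P), the largest level on P;
- X(P), the set of nodes on P of level at least M(P) − 1;
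- ρ(P), the number of nodes of R on P.

Lemma 5 gives |X(P)| ≤ 4H. The *type* of a prefix ending at v is (v, M(P), |X(P)|, ρ(P)).

Let ρ₀(M) be the number of nodes of R of level at most M − 2. A prefix of a support already contains all of these nodes for M = M(P), by Lemma 5. Hence it satisfies

$$0\le\rho(P)-\rho_0(M(P))\le4H. \tag{4}$$

We discard prefixes that violate (4). Since M(P) is λ(v) or λ(v) + 1, only O(H²) types remain per node.

Extending a prefix increases (M(P), |X(P)|) lexicographically. Starting with the one-node prefix, we process the types in this order. For each type, we apply Lemma 6 to the sets X(P) of the generated prefixes, with their path costs and q = 4H + 1. We *store* the selected prefixes and extend each of them along every outgoing arc.

An extension to w is a prefix iff its slack is below δ and w ∉ X(P). Indeed, by Lemma 5 such a walk cannot return to a level below M(P) − 1. We need to keep only the cost, the type, X(P) and the last H nodes of each prefix. The levels can be radix sorted, so the procedure takes time 2^{O(h)}m.

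**Lemma 7.** *Let PQ be a support, split into a non-empty initial part P and the remaining nodes Q. There is a stored prefix P′ with the same last node as P such that M(P′) = M(P) and P′Q is a support. If a given node y is not on P and λ(y) ≥ M(P) − 1, then P′ can also be chosen to avoid y.*

**Proof:** We use induction on the number of nodes of P. The one-node prefix is stored.

Otherwise write P = P₀v and M = M(P). Since M(P₀) ≤ M, the induction hypothesis gives a stored prefix P₀′ that avoids y, has M(P₀′) = M(P₀), and makes P₀′vQ a support. The prefix P₁ = P₀′v satisfies (4), so it is generated. It has M(P₁) = M.

Let Z consist of y, if given, and the nodes of Q of level at most M. These nodes of Q have level M − 1 or M, so |Z| ≤ 4H + 1. Moreover, X(P₁) is disjoint from Z. Lemma 6 gives a stored prefix P′ of the same type as P₁, with cost(P′) ≤ cost(P₁) and X(P′) ∩ Z = ∅.

The walk P′Q has slack below δ. A node common to P′ and Q would have level at most M because it lies on P′, and level at least M − 1 by Lemma 5. It would belong to X(P′) ∩ Z, which is empty. So P′Q is simple.

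Since ρ(P′) = ρ(P₁), this path contains |R| required nodes and is a support. Finally, if y were on P′, it would belong to X(P′) ∩ Z. □

### 4.2 Removing Arcs from the Possible Set

Run the same procedure from t′ in the reversed graph, using distances to t′. It produces stored *suffixes*, for which the mirror image of Lemma 7 holds.

For each arc (u, w), consider every stored prefix P ending at u and every stored suffix Q starting at w. The walk PQ is a support iff three conditions hold:

- its cost is below B;
- the counts of required nodes on P and Q add up to |R|;
- the last H nodes of P are disjoint from the first H nodes of Q.

The last condition suffices for simplicity by Lemma 5. We call such a pair an *assembled support* with *joint* (u, w). All of them are found in time 2^{O(h)}m.

**Lemma 8.** *An arc lies on a support iff it is the joint of an assembled support.*

**Proof:** Split a support at the arc. Replace its initial part by Lemma 7, and then its final part by the mirror image of that lemma. The converse is immediate. □

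This decides whether a support exists and identifies all nodes that lie on one.

### 4.3 Adding Arcs to the Required Set

**Lemma 9.** *Let y ≠ t′ be a node that lies on some support. Some support avoids y iff there is an assembled support PQ, with joint (u, w), such that*

$$M(P)-1\le\lambda(y)\le\lambda(w)-2\quad\text{and}\quad y\notin X(P). \tag{5}$$

**Proof:**

⇐ Since λ(y) ≥ M(P) − 1 and y ∉ X(P), the node y is not on P. By Lemma 5, every node of Q has level at least λ(w) − 1, so y is not on Q.

⇒ The node y is visited no later than vₙ on some support. Hence λ(y) ≤ λ(vₙ) + 1 ≤ λ(t′) − 2.

Take a support that avoids y. Let w be its first node of level at least λ(y) + 2. Such a node exists, and it differs from v₁. The part P before w has M(P) ≤ λ(y) + 1. By Lemma 7, we can replace P by a stored prefix that avoids y and has the same value of M. We then replace the part starting at w by a stored suffix. The resulting assembled support satisfies (5). □

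**Proof of Theorem 2:** Lemma 8 identifies the edges to remove. To find the edges to require, sort all nodes by level. For one assembled support, the nodes satisfying (5) form an interval of this list with at most 4H exceptions. They are therefore a union of O(H) intervals. The boundaries given by the levels can be tabulated in advance by a scan of the list.

We record all these intervals in a difference array and compute their union in one more scan. By Lemma 9, an edge lies on every support iff its subdivision node lies on some support and is outside this union. Apart from the two shortest-path computations, the total time is 2^{O(h)}m. □

The result extends to some graphs with zero or negative costs.

**Corollary 2.** *Let G be directed, with polynomially bounded integer costs. Suppose that G has a cycle and that its minimum cycle mean μ is positive. After preprocessing in time O(nm), GAC can be achieved for any domains in time 2^{O(⌈Δ/μ⌉)}m + O(n log n).*

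**Proof:** Compute μ by Karp's algorithm [11]. The costs c − μ have no negative cycle. The Bellman–Ford algorithm therefore gives potentials π with c_{uv} + π(u) − π(v) ≥ μ for all arcs. These inequalities remain valid when arcs are deleted.

The new costs shift all paths from v₁ to vₙ by the same amount. Shifting B accordingly preserves the supports and the gap. Multiply all values by the denominator of μ, which is at most n, and apply Theorem 2. □

## 5 Conclusion

Table 1 compares our results with those of [17]. In each row, the consistency achieved is GAC, which removes every value that L₁ or L₂ removes and accounts for all required edges simultaneously.

| Graph type | Relaxed consistency [17] | GAC (this paper) |
|---|---|---|
| undirected, c > 0 | L₁: O(m + n log n); O(m + n) on a RAM | Õ(k²(m + 2^k)Δ*) or Õ(κ2^κ mΔ), Monte Carlo |
| undirected, c = 1 | as above | also Õ(k²(n^ω + 2^k n)) for any gap, Monte Carlo |
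| directed, c ≥ μ > 0 | L₁: O(n(m + n log n)); L₂: O(m + n log n) | 2^{O(⌈Δ/μ⌉)}m + O(n log n) |
| directed, minimum cycle mean μ > 0 | L₁: O(n(m + n log n)); L₂: O(nm), amortized O(m + n log n) | as in the previous row, after O(nm) preprocessing |

**Table 1.** Running times for polynomially bounded integer costs.

The improvement in filtering power has a price. For large gaps, and in Theorem 1 also for large k or κ, our algorithms are slower than the relaxed algorithms of [17]. Some superpolynomial dependence is unavoidable unless P = NP, because GAC is NP-hard. Theorem 1 is randomized and may, with inverse polynomial probability, remove a supported value. We do not obtain a deterministic version of it, nor a near-linear bound for fixed k that is independent of the gap.

## References

1. S. Akmal, V. Vassilevska Williams, N. Wein. Detecting disjoint shortest paths in linear time and more. arXiv:2404.15916, 2024.
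2. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
3. W. Baur, V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22, 1983.
4. I. Bezáková, R. Curticapean, H. Dell, F. V. Fomin. Finding detours is fixed-parameter tractable. arXiv:1607.07737, 2016.
5. A. Björklund, T. Husfeldt, N. Taslaman. Shortest cycle through specified elements. *SODA*, 2012.
6. M. Cygan, H. N. Gabow, P. Sankowski. Algorithmic applications of Baur–Strassen's theorem: shortest cycles, diameter and matchings. arXiv:1204.1616, 2012.
7. D. de Uña, G. Gange, P. Schachte, P. J. Stuckey. A bounded path propagator on directed graphs. *CP*, 2016.
8. T. Fluschnik, L. Kellerhals, M. Renken. Locally rainbow paths. *AAAI*, 2024.
9. F. V. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM* 63(4), 2016.
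10. Z. Gotthilf, M. Lewenstein. Improved algorithms for the k simple shortest paths and the replacement paths problems. *Information Processing Letters* 109, 2009.
11. R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23, 1978.
12. W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoretical Computer Science* 36, 1985.
13. K. Malik, A. K. Mittal, S. K. Gupta. The k most vital arcs in the shortest path problem. *Operations Research Letters* 8, 1989.
14. L. Roditty, U. Zwick. Replacement paths and k simple shortest paths in unweighted directed graphs. *ACM Transactions on Algorithms* 8(4), 2012.
15. R. Sato, Y. Yamaguchi. Exact matching in matrix multiplication time. arXiv:2508.04081, 2025.
16. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM* 27(4), 1980.
17. M. Sellmann. Cost-based filtering for shorter path constraints. *CP*, 2003.
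18. J. W. Suurballe, R. E. Tarjan. A quick method for finding shortest pairs of disjoint paths. *Networks* 14, 1984.
19. M. Wahlström. Abusing the Tutte matrix: an algebraic instance compression for the K-set-cycle problem. *STACS*, 2013.
20. J. Zhao, M. Xiao. Algorithms for minimum-sum disjoint paths in undirected graphs. arXiv:2612.20867, 2026.
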